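# Causal inference in high dimensions: doubly robust rates that pay for model selection but not for model size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the average treatment effect when the propensity score and the outcome regression are modeled by choosing among $N$ generalized linear models of dimension $d$, as under spike-and-slab priors on groups of basis functions. The doubly robust estimator of Antonelli, Papadogeorgou and Dominici converges at the product of two posterior contraction rates, and at the rate of the correct model when the other is wrong. Recent work lowers the cost of fitting the models to $(d+\log N)/n$. We show that the dimension can be removed from this cost. Our estimator has error of order $n^{-1/2}+a_Ta_Y+(\log N)/n$, where $a_T$ and $a_Y$ are the approximation errors of the two models. This holds for all smooth increasing links and every collection of models whose pairwise sums have leverage of order $d$, provided that $d\le n^{1-\kappa}$ for some $\kappa>0$ and $d\log N=o(n/\log^3 n)$. Root-$n$ Wald intervals can therefore be valid when either model is arbitrarily wrong and the other contracts at an arbitrarily slow polynomial rate. A lower bound shows that the rate is optimal, and that the restriction on $d\log N$ is necessary for root-$n$ estimation up to the logarithmic factor.

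## 1 Introduction

Bayesian variable selection is a convenient way to adjust for many confounders whose effects may be nonlinear. Antonelli, Papadogeorgou and Dominici (2022) insert posterior draws of the treatment and outcome models into a doubly robust estimator. Their main theorem gives the rate $n^{-1/2}+\epsilon_T\epsilon_Y$, where $\epsilon_T$ and $\epsilon_Y$ are the two contraction rates. If one model is wrong, they obtain only the contraction rate of the other. Their variance estimator is shown to be consistent when both models are correct and contract faster than $n^{-1/4}$. Later Bayesian procedures also rely on a product of rates for root-$n$ inference (Shin and Antonelli, 2023; Breunig, Liu and Yu, 2025; Sert, Chakrabortty and Bhattacharya, 2025).

The product rate is not always optimal. Under sparsity, one accurate model can suffice (Athey, Imbens and Wager, 2018; Bradic, Wager and Zhu, 2019; Wang and Shah, 2024). The strongest general results that we know are those of Gu, Yin, Cai and Fan (2026) and Gu (2026). For a class with stochastic error $\varepsilon$ and approximation errors $a_T,a_Y$, Gu obtains $n^{-1/2}+a_Ta_Y+\varepsilon^2$ in the partially linear model, with extensions to the average treatment effect. This is optimal in the worst case over classes (see also Hu and Simchi-Levi, 2026), and it requires $\varepsilon=o(n^{-1/4})$ for root-$n$ inference. Higher-order corrections can go below $\varepsilon^2$ within a single linear working space (Robins et al., 2008; Liu et al., 2017; Chernozhukov and Shi, 2026). For a single logistic propensity model, Su et al. (2023) reach dimension about $n^{2/3}$.

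In this paper we go below $\varepsilon^2$ for an arbitrary union of $e^L$ generalized linear models of dimension $d$, where $\varepsilon^2=(d+L)/n$. When the posteriors contract at rates $a_T+\varepsilon$ and $a_Y+\varepsilon$, the errors beyond $n^{-1/2}$ compare as follows.

| | In general | One model correct, the other arbitrary |
|---|---|---|
| Antonelli et al. (2022) | $(a_T+\varepsilon)(a_Y+\varepsilon)$ | $\sqrt{(d+L)/n}$ |
| Gu (2026) | $a_Ta_Y+(d+L)/n$ | $(d+L)/n$ |
| Theorem 1 below | $a_Ta_Y+L/n$ | $L/n$ |

The gain uses a bound on leverage. It needs no group structure, no particular link, no smoothness of the covariate distribution, and no knowledge of which model is correct. The main new tool is a tree of noisy gradient recursions that fits a generalized linear model with negligible bias in dimension up to $n^{1-\kappa}$.

Several ingredients are borrowed. The recursions resemble stochastic gradient Langevin dynamics (Welling and Teh, 2011), and their tree arrangement resembles Picard iteration for mean-field equations (Sznitman, 1991). Taylor corrections from independent replicates appear in Koltchinskii and Li (2023), and concentration for contracting chains in Djellout, Guillin and Wu (2004). Our balancing step draws on Hirshberg and Wager (2021), Gu (2026), and online multicalibration (Gupta et al., 2022). Comparing models in pairs follows Cai and Low (2004), Goldenshluger and Lepski (2011), and Cui and Tchetgen Tchetgen (2024). The lower bound uses random signs as in Robins et al. (2009).

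## 2 Notation, target of inference, and assumptions

We observe $n$ independent copies of $(X,T,Y)$, with $T$ binary and $n$ even. Let $\pi(x)=\Pr(T=1\mid X=x)$ and $m_t(x)=E(Y\mid T=t,X=x)$. We write $Pf$ for the expectation over a new observation with $f$ held fixed, and $\|f\|^2=Pf^2$. Under SUTVA, unconfoundedness and positivity, the average treatment effect is $\Delta^*=Pm_1-Pm_0$. The score $\psi_1(w,m)=m(X)+Tw(X)\{Y-m(X)\}$ satisfies
$$P\psi_1(w,m)-Pm_1=-P\{\pi\,(w-1/\pi)(m-m_1)\}.\tag{1}$$
The score $\psi_0$ is defined with $1-T$ in place of $T$.

Everything may vary with $n$ except the constants $\delta,\kappa\in(0,1)$ and $M\ge1$, and the inverse links $h_T:\mathbb R\to(0,1)$ and $h_Y:\mathbb R\to\mathbb R$.

*Assumption 1 (data and links).* We have $\delta\le\pi\le1-\delta$ and $|Y|\le M$. The functions $h_T,h_Y$ are infinitely differentiable with positive first derivatives.

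*Assumption 2 (candidate models).* $V_1,\dots,V_N$ are linear spaces of functions of $x$, of dimension at most $d$, such that
$$\sup_x|f(x)|\le b\|f\|\qquad\text{for all }j,k\text{ and }f\in V_j+V_k .$$
With $L=\max(1,\log N)$, we have $\log n\le d\le b^2\le n^{1-\kappa}$ and $b^2L\le n/\log^3n$.

The quantity $b^2$ is the usual leverage bound of series estimation. It is of order $d$ in the examples of Section 4. Define $\varepsilon=\sqrt{(d+L)/n}$ and
$$a_T=\min_\eta\|h_T(\eta)-\pi\|,\qquad a_Y=\max_t\min_\eta\|h_Y(\eta)-m_t\|,$$
where the minima run over $\eta\in\bigcup_jV_j$ with $\sup|\eta|\le M$.

*Assumption 3 (contraction).* Draws $\hat\pi,\hat m_0,\hat m_1$ from posteriors fitted on one of the data blocks described below satisfy $\|\hat\pi-\pi\|\le M\epsilon_T$ and $\max_t\|\hat m_t-m_t\|\le M\epsilon_Y$ with probability tending to one.

The priors are arbitrary, and the rates need not tend to zero. A misspecified model has a rate of order one. The estimator does not use the values of $a_T,a_Y,\epsilon_T$ or $\epsilon_Y$.

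## 3 Doubly robust estimation with bias-corrected nuisance fits

### 3.1 The estimator

We describe the estimator of $Pm_1$. For $Pm_0$, replace $T$ by $1-T$ and $h_T(\cdot)$ by $1-h_T(-\,\cdot)$. The two nuisance functions are treated alike, with the following notation.

| Nuisance | Target $z^*$ | $(A,B)$ | $h$ | $F$ | $S$ | Range $I$ |
|---|---|---|---|---|---|---|
| weight | $1/\pi$ | $(1,T)$ | $h_T$ | $1/h_T$ | $1$ | $[1,1/\delta]$ |
| outcome | $m_1$ | $(T,Y)$ | $h_Y$ | $h_Y$ | $TY$ | $[-M,M]$ |

In both rows, $E\{Tz(X)-S\mid X\}=\pi(z-z^*)$. We modify $h$ and $F$ outside $[-M,M]$ so that they remain smooth, each derivative of positive order is bounded, $\inf h'>0$, and $F$ is bounded.

Half of the sample is reserved for evaluation, with empirical mean $\mathbb P_{\mathcal E}$. The other half is cut into a fixed number of blocks of size $\bar n\asymp n$. Each use of data takes a new block, which is shared across candidate models. One block, the Gram block, defines an empirical $L^2$ inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$ on each space $W=V_j+V_k$. If any of these is degenerate, we return zero. Otherwise let $\phi_x\in W$ satisfy $\langle\phi_x,f\rangle=f(x)$ for all $f\in W$. The tuning constants $C_1,\dots,C_4$ are sufficiently large and depend only on $\delta,\kappa,M$ and the links.

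**Step 1: corrected fits.** Put $\theta=n^{-\kappa/5}$, $J=\lceil10/\kappa\rceil$, $K=\lceil C_1\log n\rceil$ and $\tau=1/(4\sup h')$. Let $[y]_c$ denote the truncation of $y$ to $[-c,c]$. For $G\in\{h,F\}$ and $\tilde y_i=[y_i-y_0]_\theta$, define
$$\Gamma_G(y_0,\dots,y_J)=\tfrac12\{G'(y_0)-G'(y_0+\tilde y_1)\}\tilde y_1+\sum_{j=2}^J\frac{G^{(j)}(y_0)}{j!}\,\tilde y_1\cdots\tilde y_j .$$
Applied to independent replicates of a variable $y$, this estimates $G(Ey)-EG(y)$.

Take a rooted tree of depth $J$ in which each internal node $v$ has children $v0,\dots,vJ$. Each node has its own block. It contains disjoint batches of sizes $n_\ell=\lfloor\bar n/\{2(K-\ell+1)^2\}\rfloor$, for $\ell=1,\dots,K$, with empirical means $\mathbb P_{v\ell}$. For a given $W$, start from $\eta_0^v=0$ and iterate
$$\eta^v_\ell=\eta^v_{\ell-1}+\tau\,\mathbb P_{v\ell}\Big[A\big\{B-h(\eta^v_{\ell-1})-\Gamma_h(\eta^{v0}_{\ell-1},\dots,\eta^{vJ}_{\ell-1})\big\}\phi_X\Big]+\frac{Z_{v\ell}}{\sqrt{n_\ell}}.\tag{2}$$
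Functions inside the braces are evaluated at $X$. The $Z_{v\ell}$ are independent standard Gaussian vectors in $W$, and the term $\Gamma_h$ is omitted at the leaves. With $\varnothing$ denoting the root, the fit is
$$z_W=F(\eta_K^\varnothing)+\Gamma_F(\eta^0_K,\dots,\eta^J_K).$$
We call this the main run. It is performed once for each unordered pair $\{j,k\}$, including $j=k$, and its result is denoted by $z_{jk}=z_{kj}$.

**Step 2: a pilot.** Repeat Step 1 on new blocks for $W=V_1,\dots,V_N$. Add the posterior draw ($1/\hat\pi$ or $\hat m_1$) to these $N$ fits, and truncate all of them to $I$. The pilot $\hat z$ is the candidate that minimizes the mean of $Tz^2-2Sz$ on a new block.

**Step 3: a balanced center.** Let $H=F'\circ F^{-1}(\hat z)$ be computed from the *other* nuisance, with its pilot first truncated to $F([-M,M])$ and the inverse taken in $[-M,M]$. Define
$$U^W(z)=\{Tz(X)-S\}H(X)\phi_X\in W.$$
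On a new block, test whether the mean of $U^W(\hat z)$ has norm at most $C_2\varepsilon$ for every $W$.

- If the test passes, set $z^\circ=\hat z$. Set $\tilde z_{jk}=z_{jk}$ when the root mean square of $z_{jk}-\hat z$ on a new block is at most $C_3\varepsilon$, and $\tilde z_{jk}=z^\circ$ otherwise.
- If the test fails, compute $z^\circ$ by the recursion (B.2) of Appendix B, and set every $\tilde z_{jk}=z^\circ$.

We write $w^\circ,\tilde w_{jk}$ for the weight and $m^\circ,\tilde m_{jk}$ for the outcome.

**Step 4: comparison of models.** Set
$$\hat\mu_1=\min_{j,j'}\ \max_{k,k'}\ \mathbb P_{\mathcal E}\,\psi_1(\tilde w_{jk},\tilde m_{j'k'}),\qquad \widehat\Delta=\hat\mu_1-\hat\mu_0 .$$
The sum of two models is correct whenever either one is. The minimax step exploits this without having to identify a correct model.

### 3.2 Variance estimation

Let $\psi^\circ$ be $\psi_1-\psi_0$ evaluated at the centers of the respective arms. We take $\widehat V$ to be $2/n$ times the sample variance of $\psi^\circ$ on the evaluation half. Its target $V$ is the variance of $\mathbb P_{\mathcal E}\psi^\circ$ given the centers.

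### 3.3 Convergence of the point estimator and validity of intervals

Define
$$e_T=\min(a_T,\ \epsilon_T+\varepsilon),\qquad e_Y=\min(a_Y,\ \epsilon_Y+\varepsilon).$$
Probabilities include the posterior draws and the Gaussian noise. The results hold along every sequence of distributions satisfying the assumptions, and hence uniformly over classes on which the assumptions hold uniformly. Proofs are in the appendices.

**Theorem 1.** *Under Assumptions 1–3,*
$$\widehat\Delta-\Delta^*=(\mathbb P_{\mathcal E}-P)\psi^\circ+O_P\Big(e_Te_Y+\frac Ln\Big)+o_P(n^{-1/2}).$$
*In particular, $\widehat\Delta-\Delta^*=O_P(n^{-1/2}+e_Te_Y+L/n)$.*

Since $L/n\le\varepsilon^2$, this is never worse than the product rate when $\varepsilon\lesssim\min(\epsilon_T,\epsilon_Y)$. For example, taking the constants as the only candidate model recovers the product rate for any posteriors whose rates are at least $\sqrt{\log n/n}$. Richer candidates replace contraction rates by approximation errors.

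**Theorem 2.** *Suppose in addition that $\operatorname{Var}(Y\mid X,T)\ge\delta$ and $e_Te_Y+L/n=o(n^{-1/2})$. Then $V\asymp n^{-1}$, $\widehat V-V=o_P(n^{-1})$, and*
$$(\widehat\Delta-\Delta^*)/\widehat V^{1/2}\rightsquigarrow N(0,1).$$
*If also $e_T+e_Y\to0$, the average of the two estimators obtained by exchanging the halves of the sample is asymptotically linear with the efficient influence function of the nonparametric model.*

### 3.4 Misspecification of one model, and limits to improvement

If $a_T=0$ or $a_Y=0$, the product term vanishes whatever the other nuisance function may be. The interval $\widehat\Delta\pm1.96\widehat V^{1/2}$ is then asymptotically exact as soon as $L=o(\sqrt n)$. The rate $\varepsilon$ at which the correct model is learned may be as slow as $n^{-\kappa/2}$.

To show sharpness, let $d$ be even, let $N\ge3$, and let $X$ be uniform on $[0,1]^N$. Let $V_j$ consist of the functions of $x_j$ that are constant on each of $d$ equal intervals. The leverage bound then holds with $b^2=2d$. Suppose that $h_T(0)=1/2$, $\delta\le1/4$ and $M\ge|h_Y(0)|+1$.

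**Theorem 3.** *For $\bar a_T,\bar a_Y\in[0,1]$, let $\mathcal P$ contain the distributions with this covariate law that satisfy Assumption 1, $a_T\le\bar a_T$ and $a_Y\le\bar a_Y$. There is $c>0$, depending only on $M$ and the links, such that for all $n,d,N$ as above and every estimator $\widetilde\Delta$,*
$$\sup_{\mathcal P}\ \Pr\Big[|\widetilde\Delta-\Delta^*|\ge c\min\Big\{1,\ \frac1{\sqrt n}+\bar a_T\bar a_Y+\frac{L+\sqrt{dL}}n\Big\}\Big]\ge\frac14 .$$

Thus none of the terms in $n^{-1/2}+a_Ta_Y+L/n$ can be removed. Moreover, root-$n$ estimation is impossible in this example when $dL/n\to\infty$, even if both models are correct.

## 4 Model specifications in high dimensions

Let $X\in[0,1]^p$, and consider linear predictors
$$\eta(x)=\sum_{i=1}^s f_i(x_{S_i}),\qquad S_i\subset\{1,\dots,p\},\quad |S_i|=r,\tag{3}$$
where the sets $S_i$ are unknown and the interaction order $r$ is fixed. Assume that every set of at most $2sr$ covariates has joint density at least $\delta$, and that $\operatorname{Var}(Y\mid X,T)\ge\delta$.

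### 4.1 Basis expansions

For each choice of $S_1,\dots,S_s$, form a candidate model by letting each $f_i$ be a tensor-product piecewise polynomial of fixed degree on $q^r$ equal cubes. For $r=1$ this contains the additive spline specification of Antonelli et al. with equally spaced knots. We have $L\lesssim s\log p$.

To bound the leverage, choose a Lebesgue-orthonormal basis of the univariate space that contains the constant function. The sum of its squares is at most $Cq$. Products of these functions are orthonormal, and $V_j+V_k$ is spanned by the union of at most $2s$ tensor bases. The sum of squares over that union is at most $2s(Cq)^r$. By Cauchy–Schwarz and the density bound, we may take $d=b^2=\max(C'sq^r,\log n)$.

Theorem 2 therefore gives root-$n$ intervals if either the propensity score or both outcome regressions follow this model with $\sup|\eta|\le M$, provided that for some $\kappa>0$,
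$$sq^r\le n^{1-\kappa},\qquad s^2q^r\log p=o(n/\log^3n),\qquad s\log p=o(\sqrt n).$$
For instance, take a correct probit propensity model, arbitrary bounded outcome regressions, $p=n$, $s\asymp n^{0.1}$ and $q^r\asymp n^{0.7}$. The three bounds in the introduction are $n^{-0.1}$, $n^{-0.2}$ and $n^{-1/2}$.

### 4.2 Smooth components

Now fix $s$ and let $\log p=n^{o(1)}$. Suppose that $h_T^{-1}(\pi)$ and $h_Y^{-1}(m_t)$ have the form (3), with components in fixed Hölder balls of positive exponents $\alpha_T$ and $\alpha_Y$. For large enough $M$ and polynomial degree, Taylor approximation on each cube gives $a_T\lesssim q^{-\alpha_T}$ and $a_Y\lesssim q^{-\alpha_Y}$. Taking $q^r\asymp n^{1-\kappa}$ with $\kappa$ small, Theorem 2 gives efficient estimation whenever
$$\alpha_T+\alpha_Y>r/2 .$$
Root-$n$ estimation is impossible when $\alpha_T+\alpha_Y<r/2$, even with one component whose coordinates are known (Robins et al., 2009). Selection, summation and the nonlinear link thus leave the smoothness threshold unchanged. With a common exponent $\alpha$, our condition is $\alpha>r/4$, whereas the product rate and the squared rate both require $\alpha>r/2$.

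## 5 Discussion

Posterior contraction rates reflect both the estimation of coefficients and the choice of a model. Over the range of Assumption 2, only the second cost carries over to the average treatment effect.

The results concern a new estimator and make no claim about the original posterior average. We use sample splitting, bounded outcomes, known constants, and contraction in the population norm. The number of blocks grows quickly as $\kappa$ decreases, and Step 4 ranges over $N^4$ combinations, so the construction is not a practical algorithm. We leave open efficient computation, the logarithmic gap between Assumption 2 and Theorem 3, and upper bounds when $b^2L$ exceeds $n$.

# Appendices

## A Proof that the corrected fits are nearly unbiased

### A.1 Preliminaries

Constants $c,C$ depend only on $\delta,\kappa,M$ and the links, and $n$ is large. "With high probability" means with probability tending to one. Since $n_\ell\ge n_1\ge cn/\log^2n$, Assumption 2 gives
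$$\frac b{\sqrt{n_\ell}}\le\theta^2,\qquad\theta^J\le n^{-2},\qquad\frac{n_1}{b^2(L+\log n)}\to\infty,\qquad L+\log n\le n\varepsilon^2 .\tag{A.1}$$

We use the matrix Chernoff inequality (Tropp, 2012). Consider a sum of independent positive semidefinite $D\times D$ matrices of norm at most $b^2$, whose mean has extreme eigenvalues $\mu_{\min}$ and $\mu_{\max}$. Its spectrum lies in $[\mu_{\min}/2,\,2\mu_{\max}]$ except with probability at most $2D\exp\{-\mu_{\min}/(8b^2)\}$. By (A.1) and a union bound, with high probability the following hold for all $W$, all $f\in W$ and all batches:
$$\tfrac12\|f\|^2\le|f|^2\le2\|f\|^2,\tag{A.2}$$
$$\tfrac\delta2\|f\|^2\le\mathbb P_{v\ell}(Af^2)\le\mathbb P_{v\ell}f^2\le2\|f\|^2.\tag{A.3}$$
From now on we condition on a Gram block satisfying (A.2), so that $|\phi_x|\le\sqrt2\,b$. We do not condition on (A.3).

Let $Q$ be $P$ or a batch mean satisfying (A.3). The map $\eta\mapsto\eta-\tau Q\{Ah(\eta)\phi_X\}$ has a self-adjoint derivative with spectrum in $[0,\rho]$, where $\rho=1-\tau\delta\inf h'/4<1$. Together with Cauchy–Schwarz, this gives
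$$\eta\mapsto\eta-\tau Q\{Ah(\eta)\phi_X\}\text{ is a $\rho$-contraction},\qquad|Q(g\phi_X)|\le2(Qg^2)^{1/2}.\tag{A.4}$$
Put $\rho_1=(1+\rho)/2$, and choose $C_1$ so that $\rho_1^K\le n^{-2}$.

**Lemma 1.** *We have $|\Gamma_G|\le C\theta^2$, and the local Lipschitz constant of $\Gamma_G$ is at most $C\min(\theta,\max_i|y_i-y_0|)$. If $y_0,\dots,y_J$ are i.i.d. with mean $\mu$, then*
$$|EG(y_0)+E\Gamma_G(y_0,\dots,y_J)-G(\mu)|\le C\theta^{-J}E|y_0-\mu|^{J+1}.$$

*Proof.* Every term of $\Gamma_G$ is at least quadratic in the $\tilde y_i$, which gives the first two claims. Without truncation, exchangeability shows that the first term has mean $E\{G'(y_0)(y_1-y_0)\}$. Conditioning on $y_0$ then turns $EG(y_0)+E\Gamma_G$ into $E\sum_{j=0}^JG^{(j)}(y_0)(\mu-y_0)^j/j!$. By Taylor's theorem this is within $CE|y_0-\mu|^{J+1}$ of $G(\mu)$. Truncation matters only when $D=\max_i|y_i-y_0|>\theta$, and it then changes $\Gamma_G$ by at most $C(D^2+D^J)\le C\theta^{-J}D^{J+1}$. ∎

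The next lemma explains the Gaussian noise in (2).

**Lemma 2.** *Let $U_1,\dots,U_m$ be independent centered vectors in a Euclidean space, with $|U_i|\le\beta\le\sqrt m$ and $E\langle U_i,f\rangle^2\le\sigma^2|f|^2$ for all $f$. Let $\Xi=m^{-1}\sum_iU_i+m^{-1/2}Z$, where $Z$ is an independent standard Gaussian vector. For every 1-Lipschitz $\Phi$ and $|\lambda|\le m/\beta$,*
$$\log E\exp[\lambda\{\Phi(\Xi)-E\Phi(\Xi)\}]\le C(1+\sigma^2)\lambda^2/m .$$

*Proof.* Write $\Phi(\Xi)=m^{-1/2}g(\sum_iu_i+Z)$, where $u_i=U_i/\sqrt m$ and $g$ is 1-Lipschitz. Given the $u_i$, Gaussian concentration contributes at most $\lambda^2/(2m)$. It remains to control the Doob martingale obtained by revealing the $u_i$ in order.

Its $i$th increment is the centered version of $m^{-1/2}\bar g(u_i)$. Here $\bar g(u)=Eg_1(u+Z)$, and $g_1$ is a 1-Lipschitz function determined by the past. The Hermite expansion of $g_1$ gives symmetric tensors $\mathsf T_j$ with
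$$\bar g(u)-\bar g(0)=\sum_{j\ge1}\frac{\langle\mathsf T_j,u^{\otimes j}\rangle}{j!},\qquad\sum_{j\ge1}\frac{|\mathsf T_j|^2}{j!}=\operatorname{Var}g_1(Z)\le1,$$
where tensor norms are Hilbert–Schmidt norms. Since $|u_i|\le1$, we have $|\langle\mathsf T_j,u_i^{\otimes j}\rangle|\le|\mathsf T_ju_i|$, where $\mathsf T_ju_i$ is the contraction in one index. The covariance assumption gives $E|\mathsf T_ju_i|^2\le\sigma^2|\mathsf T_j|^2/m$. By Minkowski's inequality,
$$[E\{\bar g(u_i)-\bar g(0)\}^2]^{1/2}\le\sigma m^{-1/2}\sum_{j\ge1}(j!)^{-1/2}.$$
Each increment therefore has conditional variance at most $C\sigma^2/m^2$. It is bounded by $2\beta/m$, because $\bar g$ is 1-Lipschitz. Applying $e^x\le1+x+2x^2$, valid for $|x|\le2$, to each increment completes the proof. ∎

### A.2 Decomposition of the fits

Fix one nuisance, and let $g^*(x)=E(B\mid A=1,X=x)$. Let $\eta^*\in V_{j^*}$, with $\sup|\eta^*|\le M$, attain its approximation error $a=\|h(\eta^*)-g^*\|$. Then $\|F(\eta^*)-z^*\|\le Ca$. Define
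$$\beta_W(f)=\sup\big\{P\{fF'(\eta^*)g\}:\ g\in W,\ \|g\|\le1\big\}.$$

**Proposition 1.** *For the spaces $W=V_{j^*}+V_k$, $k\le N$, we can write $z_W=z^*+\zeta_W+r_W$. The functions $\zeta_W,r_W$ are bounded by $C$, depend only on the data of this run and on auxiliary independent variables, and have the following properties.*

*(a) With high probability, $\max_W\|\zeta_W\|\le C\varepsilon$ and $\max_W\|r_W\|\le C(a+\varepsilon)$. Moreover, $\max_W\|r_W\|=O_P(a+n^{-2})$.*

*(b) For each $W$, each fixed $f$ with $\sup|f|\le1$, and $1\le u\le4(L+\log n)$,*
$$\Pr\big[|P(f\zeta_W)|>C\{\beta_W(f)+\varepsilon\}\sqrt{u/n}\,\big]\le Ce^{-u}.$$

*Proof.* We compare (2) with an ideal recursion that starts at $\eta^*$ and has a correctly specified response.

*The ideal recursion.* Extend the tree to infinite depth, giving the new nodes independent fictitious data and Gaussian vectors. Let $B^*=B-g^*(X)+h(\eta^*(X))$. Start from $\xi_0^v=\eta^*$. Abbreviating $\xi=\xi^v_{\ell-1}$ and $\Gamma=\Gamma_h(\xi^{v0}_{\ell-1},\dots,\xi^{vJ}_{\ell-1})$, set
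$$\begin{aligned}\xi^v_\ell={}&\xi+\tau P[A\{B^*-h(\xi)-\Gamma\}\phi_X]\\&+\tau(\mathbb P_{v\ell}-P)[A\{B^*-h([\xi]_{M+1})-\Gamma\}\phi_X]+Z_{v\ell}/\sqrt{n_\ell}.\end{aligned}\tag{A.5}$$
Each $\xi_\ell^v$ depends on finitely many random variables, and its law is the same for every $v$. The children of a node are independent of one another, since they depend on disjoint subtrees.

*Concentration.* Give the state $\xi_\ell=(\xi_\ell^v)_v$ the distance $\sum_v\gamma^{|v|}|\xi^v-\xi'^v|$, where $|v|$ is depth and $\gamma=1/(2J+2)$. Update two states using the same data and Gaussian vectors. For any function $g$, we have $E|(\mathbb P_{v\ell}-P)(g\phi_X)|^2\le2b^2Pg^2/n_\ell$. By (A.1), (A.4) and Lemma 1, the expected new distance at node $v$ is therefore at most
$$(\rho+C\theta)|\xi^v-\xi'^v|+C\theta\sum_{i=0}^J|\xi^{vi}-\xi'^{vi}|.$$
Summing over $v$, the expected distance contracts by the factor $\rho+C\theta+C\theta/\gamma\le\rho_1$.

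Let $\Phi$ be a 1-Lipschitz function of the state that depends on finitely many nodes. For $k\le\ell$, the function $E\{\Phi(\xi_\ell)\mid\xi_k\}$ is then $\rho_1^{\ell-k}$-Lipschitz, and it too depends on finitely many nodes. Given $\xi_{k-1}$, the nodes are updated independently. The residual in the second line of (A.5) is bounded, so each update is a constant plus a vector as in Lemma 2, with $m=n_k$, $\beta=Cb$ and $\sigma\le C$.

Apply Lemma 2 one node and one time step at a time. Since $\sum_v\gamma^{2|v|}\le2$ and $n_\ell/n_k\le2(1+\ell-k)^2$, for $|\lambda|\le cn_\ell/b$ we obtain
$$\log Ee^{\lambda\{\Phi(\xi_\ell)-E\Phi(\xi_\ell)\}}\le C\lambda^2\sum_{k\le\ell}\frac{\rho_1^{2(\ell-k)}}{n_k}\le\frac{C\lambda^2}{n_\ell}.$$
Consequently, for all $u>0$,
$$\Pr\big\{|\Phi(\xi_\ell)-E\Phi(\xi_\ell)|>C(\sqrt{u/n_\ell}+bu/n_\ell)\big\}\le2e^{-u}.\tag{A.6}$$

*The mean.* Let $\bar\xi_\ell=E\xi_\ell^v$. Evaluation at $x$ is $\sqrt2b$-Lipschitz on $W$. Hence (A.6) at the root and (A.1) give $E|\xi_\ell^v(x)-\bar\xi_\ell(x)|^{J+1}\le C\theta^{2J+2}$. By Lemma 1, for $G\in\{h,F\}$,
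$$\sup_x\big|EG(\xi^v_\ell(x))+E\Gamma_G(\xi_\ell^{v0}(x),\dots,\xi_\ell^{vJ}(x))-G(\bar\xi_\ell(x))\big|\le Cn^{-2}.\tag{A.7}$$
Taking expectations in (A.5) now yields
$$\bar\xi_\ell=\bar\xi_{\ell-1}+\tau P[A\{h(\eta^*)-h(\bar\xi_{\ell-1})\}\phi_X]+O(n^{-2}).$$
The map on the right fixes $\eta^*$ and contracts by (A.4). Thus
$$\max_\ell|\bar\xi_\ell-\eta^*|\le Cn^{-2}.\tag{A.8}$$

*Removing the truncation.* Apply (A.6) to evaluation at $x$, with $u$ a small multiple of $n_\ell/b^2$. Together with (A.8), this gives $\Pr\{|\xi_\ell^v(x)-\eta^*(x)|>1\}\le2e^{-cn_1/b^2}$. Cauchy–Schwarz and the moment bound above then give
$$E\|h(\xi^v_\ell)-h([\xi^v_\ell]_{M+1})\|^2\le Ce^{-cn_1/b^2}.$$
Each batch is independent of the preceding state. By (A.1), Markov's inequality and a union bound, the following therefore holds with high probability, simultaneously over $W$, $|v|\le J$ and $\ell\le K$. The truncation in (A.5) is inactive at every batch point, and its effect on the population term is $O(n^{-2})$. On this event,
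$$\xi_\ell^v=\xi+\tau\mathbb P_{v\ell}[A\{B^*-h(\xi)-\Gamma\}\phi_X]+Z_{v\ell}/\sqrt{n_\ell}+O(n^{-2}).$$

*Comparison with the actual recursion.* Work on that event and on (A.3). Put $D_\ell^v=|\eta_\ell^v-\xi_\ell^v|$ and $a_{v\ell}^2=\mathbb P_{v\ell}\{g^*-h(\eta^*)\}^2$. By (A.4) and Lemma 1, at an internal node,
$$D_\ell^v\le\rho D^v_{\ell-1}+C'\theta\sum_iD^{vi}_{\ell-1}+C(a_{v\ell}+n^{-2}).$$
At a leaf, $D_\ell^v\le\rho D^v_{\ell-1}+C$. Let $\omega=2C'\theta/(1-\rho)\le1$ and $D_\ell=\sum_{|v|\le J}\omega^{|v|}D^v_\ell$. Since $\omega^J\le Cn^{-2}$,
$$D_\ell\le\rho_1D_{\ell-1}+C\sum_{|v|\le J}a_{v\ell}+Cn^{-2}.$$
As $D_0\le C$, it follows that $D_K\le C(\hat a+n^{-2})$, where $\hat a=\sum_{|v|\le J}\sum_\ell\rho_1^{K-\ell}a_{v\ell}$.

The variable $\hat a$ does not depend on $W$, and $E\hat a\le Ca$. If $a>0$, boundedness also gives $E|a_{v\ell}-a|\le E|a_{v\ell}^2-a^2|/a\le C/\sqrt{n_\ell}$. Hence $\hat a\le Ca+O_P(n^{-1/2})$, which is at most $C(a+\varepsilon)$ with high probability. Define
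$$\zeta_W=F(\xi_K^\varnothing)+\Gamma_F(\xi_K^0,\dots,\xi_K^J)-F(\eta^*),\qquad r_W=z_W-z^*-\zeta_W .$$
Both functions are bounded. Lemma 1 gives $\|r_W\|\le C(D_K+a)$, which proves the claims about $r_W$.

*The noise term.* Recall that $n_K\asymp n$. Applying (A.6) to the coordinates in an orthonormal basis gives $E|\xi_K^v-\bar\xi_K|^2\le Cd/n$. Applying it to the distance from $\eta^*$, and using (A.8), then gives
$$\Pr(|\xi_K^v-\eta^*|>C''\varepsilon)\le2e^{-4(L+\log n)}.\tag{A.9}$$
Since $\Gamma_F$ vanishes when its arguments coincide, a union bound proves the claim about $\zeta_W$ in (a).

For (b), regard $\Psi=P(f\zeta_W)$ as a function of the root and its children. It is bounded, and $|E\Psi|\le Cn^{-2}$ by (A.7) and (A.8). Restrict each argument to the ball of radius $C''\varepsilon$ about $\eta^*$. The derivative in the root, in direction $g\in W$, is
$$P\{fF'(\eta^*)g\}+P[f\{F'(\xi_K^\varnothing)-F'(\eta^*)\}g],$$
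which is at most $C\{\beta_W(f)+\varepsilon\}|g|$ in absolute value. By Lemma 1 and Cauchy–Schwarz, the Lipschitz constant in the children is at most $C\varepsilon$.

Let $\widetilde\Psi$ be $\Psi$ composed with the projections onto these balls. It is globally $C\{\beta_W(f)+\varepsilon\}$-Lipschitz. By (A.9), it differs from $\Psi$ with probability at most $Ce^{-4(L+\log n)}$, so $|E\widetilde\Psi|\le Cn^{-2}$. Apply (A.6) to $\widetilde\Psi$. Since $bu/n\le\sqrt{u/n}$ in the stated range of $u$, this proves (b). ∎

## B Construction and properties of the centers

### B.1 The balancing recursion

Let $\lambda=\sqrt{(L+\log n)/n}$, so that $\lambda\le\varepsilon$ and $\lambda b\le1$. For $y\in W$, put $R(y)=(|y|^2+n^2\varepsilon^2)^{1/2}$.

Let $U$ be $U^W(z)$ for a fixed $I$-valued function $z$, or the centered version of that vector. Then $|U|\le Cb$, $E\langle U,f\rangle^2\le C|f|^2$ and $E|U|^2\le Cd$. By concavity of the square root,
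$$R(y+U)-R(y)\le\Lambda:=\frac{\langle y,U\rangle+|U|^2/2}{R(y)}.$$
Using $R(y)\ge\max(|y|,n\varepsilon)$, we have $|\lambda\Lambda|\le C$, $E\Lambda^2\le C$ and $E\Lambda\le\langle y,EU\rangle/R(y)+C\varepsilon$. Hence $Ee^{\lambda\Lambda}\le1+\lambda\langle y,EU\rangle/R(y)+C_4\lambda\varepsilon$ for a large enough $C_4$. With $\lambda'=\lambda e^{-C_4\lambda\varepsilon}$, this implies
$$E\exp[\lambda\{R(y+U)-R(y)\}-C_4\lambda\varepsilon]\le1+\lambda'\langle y,EU\rangle/R(y).\tag{B.1}$$

In particular, let $y_i$ be the partial sums, over a block, of conditionally centered vectors of this kind. Then $\exp\{\lambda R(y_i)-C_4\lambda\varepsilon i\}$ is a supermartingale. Markov's inequality gives $|y_{\bar n}|\le Cn\varepsilon$ except with probability $e^{-3(L+\log n)}$. The bound therefore holds for all $W$ with high probability. We call this the *martingale bound*.

The recursion in Step 3 runs through a new block. Let $N'\le e^{2L}$ be the number of unordered pairs of models, and start from $y_0^W=0$. For $i=0,1,\dots$, set
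$$\begin{gathered}q_i^W=\frac{\lambda'}{N'}\exp[\lambda\{R(y_i^W)-n\varepsilon\}-C_4\lambda\varepsilon i],\qquad Q_i=H\sum_W\frac{q_i^W\,y_i^W}{R(y_i^W)},\\ z_i=\text{truncation of }\hat z-Q_i\text{ to }I,\qquad y_{i+1}^W=y_i^W+U^W_{i+1}(z_i),\end{gathered}\tag{B.2}$$
where $U^W_{i+1}$ uses observation $i+1$. The output is $z^\circ=\bar n^{-1}\sum_{i<\bar n}z_i$.

### B.2 Accuracy and balance

For the nuisance under consideration, let $\epsilon$ be its posterior rate and $e=\min(a,\epsilon+\varepsilon)$. Call the nuisance *well approximated* if $a\le\varepsilon$. In that case $e=a$, and otherwise $e\ge\varepsilon$.

**Lemma 3.** *We have $\|z^\circ-z^*\|=O_P(e+\varepsilon)$. With high probability, the following also hold.*

*(a) $\|\hat z-z^*\|\le C(e+\varepsilon)$.*

*(b) $|P\{\pi(z^\circ-z^*)Hg\}|\le C\varepsilon\|g\|$ for all $W$ and $g\in W$.*

*(c) $\max_{j,k}\|\tilde z_{jk}-z^\circ\|\le C\varepsilon$.*

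*(d) If the nuisance is well approximated, then $\tilde z_{j^*k}=z_{j^*k}$ for every $k$.*

*Proof.* By Assumption 3 and Proposition 1(a), with high probability some candidate in Step 2 is within $C(e+\varepsilon)$ of $z^*$. The excess loss of a candidate $z$ over $z^*$ is bounded. It has mean $P\{\pi(z-z^*)^2\}\ge\delta\|z-z^*\|^2$ and variance at most $C\|z-z^*\|^2$. Bernstein's inequality and a union bound over the $N+1$ candidates give (a).

Now condition on both pilots. For $g\in W$, we have $\langle PU^W(z),g\rangle=P\{\pi(z-z^*)Hg\}$. If the test passes, (b) follows from the martingale bound, and $z^\circ=\hat z$ is accurate by (a).

Consider next the recursion (B.2). Since $z^*$ takes values in $I$, the projection inequality gives, pointwise,
$$Q_i(z_i-z^*)\le(\hat z-z_i)(z_i-z^*)\le\tfrac12\{(\hat z-z^*)^2-(z_i-z^*)^2\}.$$
By (B.1), the conditional expectation of $\sum_Wq^W_{i+1}$ is at most $\sum_Wq_i^W+\lambda'P\{\pi(z_i-z^*)Q_i\}$. Summing over $i$,
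$$\frac1{\lambda'}E\sum_Wq^W_{\bar n}+\frac12\sum_{i<\bar n}EP\{\pi(z_i-z^*)^2\}\le1+\frac{\bar n}2P\{\pi(\hat z-z^*)^2\}.$$
Jensen's inequality gives $E\|z^\circ-z^*\|^2\le C(\|\hat z-z^*\|^2+n^{-1})$, which proves the first claim of the lemma.

Markov's inequality gives $\sum_Wq_{\bar n}^W\le\lambda'n^2$ with high probability. On that event, for every $W$,
$$|y^W_{\bar n}|\le n\varepsilon+C_4\varepsilon\bar n+2(L+\log n)/\lambda\le Cn\varepsilon .$$
The conditional means of the increments of $y^W$ sum to $\bar nPU^W(z^\circ)$. The martingale bound now gives $|PU^W(z^\circ)|\le C\varepsilon$, which is (b).

If the test fails, (c) is immediate. Otherwise apply Bernstein's inequality to the bounded functions $(z_{jk}-\hat z)^2$. With high probability, all their empirical and population means differ by at most $\tfrac12\|z_{jk}-\hat z\|^2+C\varepsilon^2$. This proves (c).

Finally, suppose that $a\le\varepsilon$. By (a) and the martingale bound, the test passes with high probability if $C_2$ is large. By (a) and Proposition 1(a), all the $z_{j^*k}$ are then accepted with high probability if $C_3$ is large. This proves (d). ∎

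## C Proofs of the convergence rate and of interval validity

**Proof of Theorem 1.** It suffices to treat $\hat\mu_1$. Let $j_T$ and $j_Y$ be the best approximating models for the weight and the outcome. Abbreviate $\tilde w_k=\tilde w_{j_Tk}$ and $\tilde m_{k'}=\tilde m_{j_Yk'}$. The fits are symmetric in their two indices, so
$$\min_{k,k'}\mathbb P_{\mathcal E}\psi_1(\tilde w_k,\tilde m_{k'})\le\hat\mu_1\le\max_{k,k'}\mathbb P_{\mathcal E}\psi_1(\tilde w_k,\tilde m_{k'}).\tag{C.1}$$
The upper bound takes $(j_T,j_Y)$ in the outer minimum, and the lower bound takes it in the inner maximum. By (1),
$$\mathbb P_{\mathcal E}\psi_1(\tilde w_k,\tilde m_{k'})-Pm_1=(\mathbb P_{\mathcal E}-P)\psi_1(w^\circ,m^\circ)+G_{kk'}-R_{kk'},$$
where
$$G_{kk'}=(\mathbb P_{\mathcal E}-P)\{\psi_1(\tilde w_k,\tilde m_{k'})-\psi_1(w^\circ,m^\circ)\},\qquad R_{kk'}=P\{f_k(\tilde m_{k'}-m_1)\},$$
and $f_k=\pi(\tilde w_k-1/\pi)$. Put $\varrho=\varepsilon\sqrt{L/n}$.

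The function inside $G_{kk'}$ is bounded, and by Lemma 3(c) its norm is at most $C\varepsilon$. Bernstein's inequality gives $|G_{kk'}|\le C(\varepsilon\sqrt{u/n}+u/n)$ except with conditional probability $2e^{-u}$. Take $u=2L+u_0$, with $u_0$ a large constant, and sum over the at most $e^{2L}$ pairs. This shows that $\max|G_{kk'}|=O_P(\varrho)$.

We claim that $\max|R_{kk'}|=O_P(e_Te_Y+\varrho)$. If neither nuisance is well approximated, then $e_T,e_Y\ge\varepsilon$, and the claim follows from Lemma 3 and Cauchy–Schwarz.

Suppose that the outcome is well approximated. By Lemma 3(d) and Proposition 1, with high probability,
$$R_{kk'}=P(f_k\zeta^Y_{k'})+P(f_kr^Y_{k'}).$$
The bounded function $f_k$ is independent of the main run for the outcome. The map that defines $H$ is Lipschitz, so Lemma 3(a) shows that the function $H$ used to balance the weight is within $C\varepsilon$ in norm of the outcome's $F'(\eta^*)$. Parts (b) and (c) of that lemma then give $\beta_W(f_k)\le C\varepsilon$ for all $W$ and $k$. Apply Proposition 1(b) conditionally on $f_k$, with the same union bound as above. We obtain $\max|P(f_k\zeta_{k'}^Y)|=O_P(\varrho)$.

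For the second term there are two cases.

- If the weight is not well approximated, then $\max_k\|f_k\|=O_P(e_T)$. Proposition 1(a) gives $\max|P(f_kr^Y_{k'})|=O_P(e_Te_Y+n^{-2})$.
- If the weight is well approximated, then $P(f_kr^Y_{k'})=P(\pi r^T_kr^Y_{k'})+P(\pi r^Y_{k'}\zeta_k^T)$ with high probability. The first part is uniformly $O_P(e_Te_Y+n^{-2})$. In the second, $\pi r^Y_{k'}$ is bounded, is independent of $\zeta_k^T$, and has norm at most $C\varepsilon$ with high probability. Proposition 1(b) and the union bound make this part uniformly $O_P(\varrho)$.

The case where only the weight is well approximated follows by exchanging the two nuisances, which enter (1) symmetrically. This proves the claim. Finally, Assumption 2 gives
$$\varrho\le\frac Ln+\frac{\sqrt{dL}}n\le\frac Ln+\frac1{\sqrt{n\log^3n}} .$$
Combining these bounds with (C.1), and subtracting the result for the other arm, gives the expansion. Its leading term is $O_P(n^{-1/2})$ because $\psi^\circ$ is bounded. ∎

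**Proof of Theorem 2.** Given the centers, the values of $\psi^\circ$ on the evaluation half are bounded and i.i.d. The weights in $\psi^\circ$ are at least one, so its variance is at least $E\operatorname{Var}(Y\mid X,T)\ge\delta$. Hence $V\asymp n^{-1}$, and Chebyshev's inequality gives $\widehat V-V=O_P(n^{-3/2})$. The conditional Berry–Esseen theorem and Theorem 1 give the normal limit.

Note that $\varepsilon\to0$ by Assumption 2. If $e_T+e_Y\to0$, Lemma 3 therefore gives $\|\psi^\circ-\psi^*\|=o_P(1)$, where $\psi^*$ is the score at the true nuisance functions. Thus $(\mathbb P_{\mathcal E}-P)(\psi^\circ-\psi^*)=o_P(n^{-1/2})$. Averaging the expansions for the two halves gives the full-sample mean of $\psi^*-\Delta^*$, up to $o_P(n^{-1/2})$. ∎

## D Proof of the lower bound

Let $Y'=Y-h_Y(0)$ take the values $\pm1$. Under the null distribution, $T$ and $Y'$ are fair coins, independent of each other and of $X$. Both models are then correct, and $\Delta^*=0$.

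For a function $\sigma(x)\in\{-1,1\}$ and $\alpha,\beta\in[0,c_0]$, define an alternative by
$$\pi=\frac{1+\alpha\sigma}2,\qquad m_1=h_Y(0)+\frac{\beta\sigma}{1+\alpha\sigma},\qquad m_0=h_Y(0).$$
Here $c_0\le1/4$ is small enough that these values lie in $h_T([-M,M])$ and $h_Y([-M,M])$. The likelihood ratio of one observation is
$$1+\sigma(X)\{\alpha(2T-1)+\beta TY'\}.$$
Under the null, the product of the ratios for $\sigma$ and $\sigma'$ has mean $1+\nu P(\sigma\sigma')$, where $\nu=\alpha^2+\beta^2/2$.

Draw $\sigma$ at random as follows. Choose one of the $N$ coordinates uniformly, and split its range into $2q$ equal intervals. Give consecutive pairs of intervals the values $(\omega_i,-\omega_i)$, where the $\omega_i$ are independent fair signs. Every such alternative has $\Delta^*=-\alpha\beta/(1-\alpha^2)$.

For two independent draws, $P(\sigma\sigma')$ is zero if the coordinates differ. Otherwise it is an average $\bar\omega$ of $q$ fair signs. The chi-square divergence of the $n$-sample mixture from the null therefore satisfies
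$$\chi^2\le N^{-1}Ee^{n\nu\bar\omega}\le N^{-1}\exp\big[\min\{n\nu,\ n^2\nu^2/(2q)\}\big].$$
If $\chi^2\le1$, the total variation distance is at most $1/2$. Every estimator then errs by at least half the separation in $\Delta^*$, with probability at least $1/4$, under the null or under some alternative. We make three choices.

1. Take $2q=d$ and $\alpha^2=\beta^2=\min\{c_0^2,\ \tfrac23\max(L,\sqrt{dL})/n\}$. Both models are correct, and the exponent is at most $L=\log N$. The separation is at least $c\min\{1,(L+\sqrt{dL})/n\}$.
2. Take $q=n^2$, $\alpha=c_0\bar a_T$ and $\beta=c_0\bar a_Y$. The exponent is at most $1\le L$, and the predictor $\eta=0$ shows that $a_T\le\bar a_T$ and $a_Y\le\bar a_Y$. The separation is at least $c_0^2\bar a_T\bar a_Y$.
3. Take the single alternative with $\sigma\equiv1$, $\alpha=0$ and $\beta=c_0n^{-1/2}$. Both models are correct, $\chi^2=(1+\beta^2/2)^n-1\le1$, and the separation is $c_0n^{-1/2}$.

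The largest of the three separations proves Theorem 3. ∎
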